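# Permanent Linear Separability in Contrastive Learning: A Sharp Alignment Threshold Without Linearization

Claude

*Autonomous unpublished manuscript*

## Abstract

Calder and Lee argued that a well-aligned neural kernel makes two classes weakly separable during the short period in which the contrastive loss can be linearized. We study the same loss for all time. Under a smallness condition on the augmentation graph that is independent of the sample size and of the initial scale, we prove that separation begins by an explicit time and never ends. The kernel may vary in time, the data may be discrete or continuous, and the required coercivity of the kernel is sharp. On finite data we also remove the threshold: for almost every initialization, of any size, a well-conditioned network separates the classes strictly, with a margin that tends to infinity. This gives unconditional results for concrete networks. In place of linearization, the proofs use a monotonicity property of the repulsive force that holds for every feature distribution.

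## 1 Introduction

Contrastive methods such as SimCLR [2] pull together two augmented views of a sample and push apart unrelated views. They use no labels, yet the classes often become linearly separable.

Calder and Lee [1, Theorems 2 and 3] explain this through the evolving neural kernel $K(t)$. They consider scalar features of size $\varepsilon$, two balanced classes with unit contrast vector $v$, and a kernel with $\|K\|\le C_K$ and $\langle v,Kv\rangle\ge\delta$. They conclude that the class signal overtakes the within-class spread inside a window in which the features stay below $\sqrt\varepsilon$.

This regime is narrow. Their hypothesis requires the graph term in the linearization error to vanish as $\varepsilon\to0$. Their proof also needs the separation time to fall inside the window, which forces $\delta/C_K\ge 1-\log 2/\log(1/\varepsilon)$. Nothing is asserted after the window closes. We therefore ask:

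> *Does separation survive the nonlinear phase of training, and how much alignment does it need?*

The answer involves a number $\beta\in[0,1]$. For the loss of [1], it is the largest eigenvalue of the augmentation operator on functions with zero class means. Below, $\beta_0>0$ depends only on the class proportions.

> **Contribution.**
>
> 1. For $\beta\le\beta_0$, the coercivity $K\succeq\delta\,v\otimes v$ with $\delta\ge\beta C_K$ turns a weak initial signal into permanent separation, with limiting classification error $O(\beta^2)$ (Theorem 1). The threshold $\beta C_K$ cannot be lowered.
> 2. On finite data with $\beta\le\beta_0$, a well-conditioned network needs no threshold and no small initialization. Almost every trajectory separates the classes with a diverging margin. If $\beta=0$, this holds for any number of classes (Theorem 2 and Corollary 2).
> 3. With only the kernel hypothesis of [1], the requirement for early separation drops from $\delta/C_K\to1$ to $\delta/C_K>1/2$, which is sharp (Proposition 6).

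For the same $\delta$, coercivity is stronger than $\langle v,Kv\rangle\ge\delta$. Some strengthening is necessary, since the latter condition allows the ratio of signal to spread to stay frozen (Example 2). Some bound on $\beta$ is also necessary (Example 3).

The loss and the kernel formulation come from [1]. The augmentation graph is due to HaoChen et al. [3], and the split into attraction and repulsion to Wang and Isola [4]. Earlier analyses expand the loss at the origin [5], study linearized or wide models [6, 7], or assume a sparse coding model [8]. Behnia and Thrampoulidis [9] prove that the supervised contrastive loss has a benign landscape for free features of high enough dimension. Our loss is also close to that of stochastic neighbor embedding, for which [10] treats global minimizers, [11] the early exaggeration phase of t-SNE, and [12] the diameter of the flow with positive affinities. To our knowledge, none of these works gives all-time separation under an evolving kernel. We use the Łojasiewicz length argument [13], a variant of strict saddle avoidance [14], the wide-network limit [15], and a standard identity for layer norms [16].

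**Outline:** Section 2 sets up the model. Section 3 proves the monotonicity property and states its consequences for the gradient. Section 4 contains the main theorems, and Section 5 shows what fails without their hypotheses. Technical proofs are in the appendix.

## 2 Contrastive learning

Let $(\mathcal X,P)$ be the probability space of augmented views. It may be finite or continuous. A feature is a bounded measurable function $z:\mathcal X\to\mathbb R$, with values $z_x$. Norms, inner products and gradients of features are taken in $L^2(P)$.

A positive pair $(x,x')$ consists of two conditionally independent views of one random sample. We write $\mathbb E_+$ for the expectation over such pairs. The formula $\langle h,Az\rangle=\mathbb E_+[h_xz_{x'}]$ defines a self-adjoint operator with $0\preceq A\preceq I$.

**Definition 1.** For a temperature $\tau>0$ and an attraction weight $\mu>0$, the contrastive loss is

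$$
L(z)=\mathbb E_x\log\mathbb E_y\, e^{-(z_x-z_y)^2/2\tau}+\frac{\mu}{2\tau}\,\mathbb E_+(z_x-z_{x'})^2. \tag{1}
$$

We call the first term $U(z)$. The second equals $\langle z,\Lambda z\rangle/\tau$, where $\Lambda=\mu(I-A)$. The choice $\mu=1$ gives the discrete loss of [1] and its continuum version for scalar features.

**Assumption 1 (Augmentation graph).** The space $\mathcal X$ is partitioned into $N\ge2$ classes $\mathcal X_k$ of masses $p_k>0$. The two views of a positive pair lie in the same class almost surely.

Let $P_{\rm class}$ be the projection onto functions that are constant on each class. Let $\lambda$ be the largest number in $[0,1]$ with $I-A\succeq\lambda(I-P_{\rm class})$, and set

$$
\beta=\max\{0,\,1-\mu\lambda\}.
$$

For $\mu=1$ we have $\beta=\|A-P_{\rm class}\|$. In the notation of [1], their Proposition 3 applied to all features reads $\beta\le\eta/\lambda_2$.

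Every graph with $\lambda>0$ can be brought into the range $\beta\le\beta_0$. Taking $\mu\ge1/\lambda$ gives $\beta=0$. Keeping $\mu=1$ and forming positive pairs by $j$ steps of $A$ gives $\beta=(1-\lambda)^j$.

Let $m_k$ and $s_k^2$ be the mean and variance of $z$ on $\mathcal X_k$. Put

$$
w=z-P_{\rm class}z,\qquad \sigma^2=\operatorname{Var}z,\qquad H=-\sum_kp_k\log p_k .
$$

On finite $\mathcal X$, the *margin* is the least distance between the convex hulls of $z(\mathcal X_k)$ and $z(\mathcal X_l)$ over $k\ne l$.

When $N=2$, let $v=\sqrt{p_2/p_1}$ on $\mathcal X_1$ and $v=-\sqrt{p_1/p_2}$ on $\mathcal X_2$. Set

$$
D=m_1-m_2,\qquad \alpha=\langle v,z\rangle=\sqrt{p_1p_2}\,D,\qquad \Phi=|\alpha|-\|w\|.
$$

Then $\sigma^2=\alpha^2+\|w\|^2$. Up to the naming of the classes, $\Phi>0$ is weak separation in the sense of [1]. We write $\operatorname{err}(z)$ for the mass misclassified by thresholding at $(m_1+m_2)/2$.

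Unless stated otherwise, positive constants depend only on the class proportions. The constant $\beta_0$ is chosen last, small enough for finitely many inequalities below. The substitution $z\mapsto z/\sqrt\tau$, $t\mapsto t/\tau$ removes the temperature, so **we take $\tau=1$ in Sections 3 and 5 and in all proofs**.

## 3 Optimality condition

Fix a feature $z$. With $G(u)=e^{-u^2/2}$, define functions on $\mathbb R$ by

$$
\rho(s)=\mathbb E_yG(s-z_y),\qquad S(s)=\mathbb E_y\frac{G(s-z_y)}{\rho(z_y)},\qquad V=\log\rho+S,\qquad T(s)=s+\tfrac12V'(s).
$$

Write $\Delta=z_x-z_y$ and $Q=P\otimes P$. Let $\pi$ be the probability measure with density $G(\Delta)/\rho(z_x)$ with respect to $Q$. Differentiating (1) gives

$$
\langle h,\nabla U\rangle=-\mathbb E_\pi[\Delta(h_x-h_y)],\qquad \nabla L=V'(z)+2\Lambda z=2\big(T(z)-z+\Lambda z\big). \tag{2}
$$

Differentiating again, and bounding a variance by a second moment, gives

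$$
\nabla^2U[h,h]\le\mathbb E_\pi\big[(h_x-h_y)^2(\Delta^2-1)\big]. \tag{3}
$$

The map $T$ depends on the law of $z$, but it always increases at a universal rate.

**Proposition 1 (Monotonicity).** *With $c_0=2^{-12}$, for every feature $z$, every $s\in\mathbb R$ and every $\ell>0$,*

$$
T(s+\ell)-T(s)\ge c_0\min\{\ell^3,\ell\}.
$$

*Proof.* Fix $s$, put $u=z_y-s$, and let $d\pi_s=G(u)\,dP/\rho(s)$. Since $(\log\rho)''=-1+\operatorname{Var}_{\pi_s}u$, we have

$$
2T'(s)\ge1+S''(s),\qquad S''(s)=\mathbb E_{\pi_s}\Big[(u^2-1)\frac{\rho(s)}{\rho(s+u)}\Big].
$$

Let $\chi=\pi_s(|u|\le1)$. If $\chi=0$, then $S''(s)\ge0$, and we set $\omega(s)=1$. Otherwise let $\nu_s$ be $\pi_s$ conditioned on $|u|\le1$, and set $b=\mathbb E_{\nu_s}u$ and $\omega(s)=\mathbb E_{\nu_s}u^2$. Jensen's inequality gives, for every real $t$,

$$
\rho(s+t)/\rho(s)=e^{-t^2/2}\,\mathbb E_{\pi_s}e^{tu}\ge\chi\, e^{-t^2/2+tb}.
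$$

Therefore

$$
-S''(s)\le\mathbb E_{\nu_s}\big[(1-u^2)e^{u^2/2-ub}\big]\le\mathbb E_{\nu_s}e^{-\xi},\qquad \xi=u^2/2+ub\ge-\tfrac12 .
$$

For $\xi\ge-1/2$ we have $e^{-\xi}\le1-\xi+\frac35\xi^2$. For $|u|\le1$ we have $\frac35\xi^2\le\frac35(u/2+b)^2\le\frac38u^2+b^2$. Since $\mathbb E_{\nu_s}\xi=\omega(s)/2+b^2$, we obtain $-S''(s)\le1-\omega(s)/8$. In both cases, $T'\ge\omega/16$.

We claim that $\omega(s)+\omega(s+d)\ge d^2/16$ for $0<d\le1/2$. Suppose both terms are smaller than $d^2/16$. Consider the disjoint sets $B=\{|z-s|<d/2\}$ and $B'=\{|z-s-d|<d/2\}$. Chebyshev's inequality gives $\nu_s(B)>3/4$, so $\nu_s(B)>3\nu_s(B')$. On $B\cup B'$, the density of $\nu_s$ varies by a factor of at most $\sqrt e<3$. Hence $P(B)>P(B')$. The same argument at $s+d$ gives the reverse inequality, which proves the claim.

For $\ell\le1$, integrate the claim with $d=\ell/2$ over the first half of $[s,s+\ell]$. This yields $T(s+\ell)-T(s)\ge\ell^3/2048$. For $\ell>1$, add the increments over $\lfloor\ell\rfloor\ge\ell/2$ unit intervals. ∎

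The next four propositions follow from this monotonicity and are proved in the appendix. They all assume $\beta\le\beta_0$. We use the convex increasing function $\psi(r)=r^2/(1+r)$ on $[0,\infty)$ and the quantities

$$
\Omega=\mathbb E\,\psi(w^2)\ge\psi(\|w\|^2),\qquad q=\pi(x,y\text{ lie in different classes}),\qquad g=-\nabla L.
$$

For $N=2$ we also put $g_v=\langle v,g\rangle$.

**Proposition 2 (Low loss implies separation).** *For any $N$,*

$$
L+H\ge c\,\Omega+q-C\beta^2,\qquad \langle w,\nabla L\rangle\ge c\,\Omega-C\beta^2. \tag{4}
$$

*In particular, $L$ is bounded below and $\|w\|$ is bounded on each sublevel set. For $N=2$ there is $\varepsilon_0>0$ such that, if $0<\varepsilon\le\varepsilon_0$ and $\max\{L+H,\beta^2\}\le\varepsilon$, then*

$$
\|w\|^2\le C\tau\sqrt\varepsilon,\qquad \alpha^2\ge c\tau\log(1/\varepsilon),\qquad \Phi\ge\sqrt\tau,\qquad \operatorname{err}(z)\le C\varepsilon. \tag{5}
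$$

We have restored $\tau$ in (5) for later use. In the rest of this section, $N=2$.

**Proposition 3 (Gradient near collapse).** *There are $\sigma_0,C_2>0$ such that the following hold whenever $\sigma\le\sigma_0$.*

*(a) $g_v^2\ge-2L-C_2\beta^2$.*

*(b) If $\Psi:=-L-2\beta\|w\|^2\ge0$, then $g_v^2\ge-L$ and $g_v^2\ge4\beta\|w\|^2$.*

**Proposition 4 (Gradient away from collapse).** *Let $Y=|g_v|+\langle w,\nabla L\rangle_++\beta^2$. There are $\varepsilon_1>0$ and $C_3\ge1$ such that the following hold.*

*(a) If $\sigma\ge\sigma_0$ and $Y\le\varepsilon_1$, then $L+H\le C_3Y$.*

*(b) If $L\le0$, then $Y\le\langle z,\nabla L\rangle+C|g_v|^{1/3}+C\beta^2$.*

**Proposition 5 (Stationary features).** *If $\nabla L(z)=0$, then $L(z)\ge-C_2\beta^2/2$ and $\nabla^2L[v,v]<0$.*

## 4 Optimization of Neural Networks

### 4.1 Gradient flow from neural network parameters

Let $z(\theta)$ be the feature computed by a network, and let $\theta$ follow the gradient flow of $F(\theta)=L(z(\theta))$. As in [1], the chain rule gives

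$$
\dot z=K(t)g,\qquad \frac{d}{dt}L=-\langle g,K(t)g\rangle, \tag{6}
$$

where $K=(\partial z)(\partial z)^*$ and $\partial z$ is the Jacobian. Theorem 1, Corollary 1 and Proposition 6 do not require a network. In them, $K(t)$ is any family of bounded positive semidefinite operators, and $z(t)$ is a solution of (6) that is continuous and piecewise $C^1$ in $L^\infty(P)$.

Theorem 1 uses the condition that, for some $R\ge0$,

$$
\int_0^t\langle z,\nabla L\rangle\,ds\le R\quad\text{for all }t\ge0. \tag{7}
$$

It is automatic for every network with a trainable linear last layer. If $a$ is the weight vector of that layer, then $\frac{d}{dt}|a|^2=-2\langle z,\nabla L\rangle$, so $R=|a(0)|^2/2$ works (compare [16]).

### 4.2 The sharp threshold for permanent separation

**Theorem 1 (Permanent Linear Separation).** *Let $\mathcal X$ be any probability space, $N=2$ and $\beta\le\beta_0$. Assume (7), and assume $K(t)\succeq\delta\,v\otimes v$ for some $\delta>0$ and all $t\ge0$. Suppose one of the following holds.*

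*(i) We have $K(t)\preceq C_KI$ until $\sigma$ first reaches $\sigma_0\sqrt\tau$, and*

$$
\delta\ge\beta C_K,\qquad \sigma(0)\le\tfrac12\sigma_0\sqrt\tau,\qquad L(z(0))<-2\beta\|w(0)\|^2/\tau .
$$

*(ii) We have $L(z(0))<-C_2\beta^2$.*

*Then, for every*

$$
t\ge T_{\rm sep}:=C\Big(R+\frac\tau\delta\log\frac{C}{|L(z(0))|}\Big),
$$

*we have $L(z(t))+H\le\varepsilon(t)$ and the bounds (5) hold with*

$$
\varepsilon=\varepsilon(t):=C\Big(\beta^2+\frac Rt+\Big(\frac{\tau}{\delta t}\Big)^{1/6}\Big).
$$

*In particular, $\Phi(t)\ge\sqrt\tau$ for all $t\ge T_{\rm sep}$, and $\limsup_{t\to\infty}\operatorname{err}(z(t))\le C\beta^2$. If $\beta=0$, then $\|w\|\to0$ and $\Phi\to\infty$.*

No constant depends on the number of views, so the theorem covers the continuum directly. For $\mu=1$, the last condition in (i) holds as soon as

$$
\alpha^2>\big(2\beta+\|z-\mathbb Ez\|_\infty^2/\tau\big)\,\sigma^2
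$$

at time zero (see Appendix A.2). The initial signal can therefore be much smaller than the initial spread.

*Proof.* **Step 1: $g_v^2\ge-L$ whenever $\sigma(t)\le\sigma_0$.** Under (ii), this follows from Proposition 3(a), because $L$ is nonincreasing.

Assume (i), and let $t_1\le\infty$ be the first time at which $\sigma=\sigma_0$. Write $K=\delta\,v\otimes v+K'$, so that $0\preceq K'\preceq C_KI$ before $t_1$. Since $w\perp v$,

$$
\begin{aligned}
\dot\Psi=\langle g-4\beta w,Kg\rangle
&=\delta g_v^2+\langle g-2\beta w,K'(g-2\beta w)\rangle-4\beta^2\langle w,K'w\rangle\\
&\ge\delta\big(g_v^2-4\beta\|w\|^2\big).
\end{aligned}
$$

The last step uses $\delta\ge\beta C_K$. By Proposition 3(b), $\Psi$ is nondecreasing while it is positive. Since $\Psi(0)>0$, we get $\Psi>0$, and hence $g_v^2\ge-L$, up to time $t_1$.

Suppose $t_1<\infty$. On $[0,t_1]$ we have $|\dot L|\ge\delta|L|$ and $\|\dot z\|^2\le C_K|\dot L|$. Thus $\|\dot z\|\le\sqrt{C_K/\delta}\,|\dot L|/\sqrt{|L|}$, and integration gives

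$$
\sigma_0/2\le2\sqrt{C_K|L(z(t_1))|/\delta}.
$$

Hence $|L(z(t_1))|\ge\beta\sigma_0^2/16\ge C_2\beta^2$ for small $\beta_0$. After $t_1$, Proposition 3(a) gives the claim.

**Step 2: averaging in time.** Along the flow, $L<0$ and $|L|\le C$ by (4). The function $\log|L|$ never decreases, and by Step 1 it grows at rate at least $\delta$ when $\sigma\le\sigma_0$. The total time spent in $\{\sigma\le\sigma_0\}$ is therefore at most $\delta^{-1}\log(C/|L(z(0))|)$.

For $t\ge T_{\rm sep}$, it follows that $\sigma(s)>\sigma_0$ on at least half of $[0,t]$. At each such time $s$,

$$
L(z(t))+H\le L(z(s))+H\le CY(s).
$$

This is Proposition 4(a) if $Y(s)\le\varepsilon_1$, and follows from $L\le0$ otherwise. Since $Y\ge0$, Proposition 4(b) and (7) give

$$
L(z(t))+H\le\frac Ct\int_0^tY\,ds\le C\Big(\frac Rt+\beta^2+\frac1t\int_0^t|g_v|^{1/3}ds\Big).
$$

By (6), $\int_0^\infty g_v^2\,ds\le C/\delta$. Hölder's inequality bounds the last average by $C(\delta t)^{-1/6}$. Finally, $\varepsilon(t)\le\varepsilon_0$ for $t\ge T_{\rm sep}$ if the constant in $T_{\rm sep}$ is large and $\beta_0$ is small. Proposition 2 completes the proof. ∎

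The strict separation result [1, Corollary 2] assumes that $\Phi$ has become large relative to $\|w\|$. For a well-conditioned kernel, the flow supplies this assumption.

**Corollary 1 (Strict Pairwise Separation).** *Let $\mathcal X$ be finite, $N=2$, $\beta\le\beta_0$, and $K(t)\succeq\kappa I$ for some $\kappa>0$. Suppose $L(z(t_0))<-C_2\beta^2$ for some $t_0$, as happens under Theorem 1. Then, for every $\ell$, the set of times at which the margin is at most $\ell$ has finite measure. If the condition number of $K(t)$ is bounded, the margin tends to infinity.*

*Proof.* By (4) and finiteness of $\mathcal X$, the norm $\|w\|_\infty$ stays bounded. The margin is at least $|D|-2\|w\|_\infty$, so it suffices to prove both claims for $|\alpha|$.

The set $\{|\alpha|\le\ell+1,\ L\le L(z(t_0))\}$ is compact modulo constants. By Proposition 5 it contains no stationary point, so $\|g\|\ge c_\ell>0$ on it. Since $-\dot L\ge\kappa\|g\|^2$, the flow spends finite time there.

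If the condition number is at most $B$, then $-\dot L\ge\|g\|\|\dot z\|/B$. Each passage after $t_0$ from $|\alpha|=\ell+1$ to $|\alpha|=\ell$ lowers $L$ by at least $c_\ell/B$. There are finitely many such passages, so eventually $|\alpha|>\ell$. ∎

### 4.3 Separation from almost every initialization

The threshold in Theorem 1 guards against the worst time-dependent kernel. For a fixed smooth network, it is not needed outside a null set of initializations.

**Theorem 2 (Separation Without an Alignment Threshold).** *Let $\mathcal X$ be finite, and let $\theta\mapsto z(\theta)$ be $C^3$ on a Euclidean parameter space. For Lebesgue almost every $\theta(0)$, the following hold provided $\inf_t\lambda_{\min}(K(t))>0$.*

*(a) If $N=2$ and $\beta\le\beta_0$, then $\lim_{t\to\infty} L+H\le2C_3\beta^2$. Hence $\Phi\ge\sqrt\tau$ for all large $t$, and both conclusions of Corollary 1 apply.*

*(b) Let $N$ be arbitrary and $\beta=0$. If the first three derivatives of $z$ are bounded within distance one of the trajectory, then $w\to0$, $L\to-H$, and the margin tends to infinity.*

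*Proof.* Write $K(t)\succeq\kappa I$. Constants in this proof may depend on the trajectory. We show that a trajectory violating the conclusion is *unstable*, in the sense of Appendix A.5. Proposition 7 there shows that such trajectories start in a null set.

(a) Suppose $L_\infty=\lim L$ satisfies $L_\infty+H>2C_3\beta^2$. When $\sigma\ge\sigma_0$, Proposition 4(a) gives

$$
Y\ge\min\{\varepsilon_1,(L_\infty+H)/C_3\}>\beta^2.
$$

Since $\|w\|$ is bounded, $\|g\|$ is bounded below at these times.

The function $L$ is real analytic. The Łojasiewicz inequality (see [13]) states that near any point $z_*$ one has $\|\nabla L\|\ge c|L-L(z_*)|^{1-\vartheta}$ for some $c>0$ and $\vartheta\in(0,1)$. Cover the set $\{\sigma\le\sigma_0,\ L=L_\infty\}$, which is compact modulo constants, by finitely many such neighborhoods. Together with the previous paragraph, this gives

$$
\|g\|\ge c(L-L_\infty)^{1-\vartheta}\quad\text{for all large }t.
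$$

If $L=L_\infty$ at a finite time, then $\theta$ is constant afterwards. Otherwise, $-\dot L=|\dot\theta|^2\ge\sqrt\kappa\,\|g\||\dot\theta|$ gives $-\frac d{dt}(L-L_\infty)^\vartheta\ge c|\dot\theta|$. In either case $\theta(t)$ converges to a critical point $\theta_*$ of $F$.

The Jacobian at $\theta_*$ is onto, so $\nabla L(z(\theta_*))=0$ and $\nabla^2F(\theta_*)=(\partial z)^*\nabla^2L\,(\partial z)$. By Proposition 5, this matrix has a negative eigenvalue. The trajectory is unstable.

(b) All derivatives of $U$ are bounded, because $\rho(z_x)\ge P(\{x\})$. Also $w$ is bounded. Hence the first three derivatives of $F$ are bounded within distance one of the trajectory. The function $|\nabla F(\theta(t))|^2$ is then integrable and Lipschitz, so it tends to zero. Thus $g\to0$, and (4) gives $w\to0$.

We claim that no difference $m_k-m_l$ has a finite nonzero limit point. Otherwise, choose times along which this limit is attained and all differences converge in $[-\infty,\infty]$. Among the classes at finite limiting distance from class $k$, take a highest one, and a view $x$ in it. Then

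$$
V'(z_x)=-\mathbb E_y\Big[\Big(\frac1{\rho(z_x)}+\frac1{\rho(z_y)}\Big)G(\Delta)\Delta\Big]
$$

has a negative limit, while $\Lambda z=\Lambda w\to0$. This contradicts $g\to0$. By continuity, each $|m_k-m_l|$ tends to $0$ or to $\infty$. If all tend to $\infty$, the conclusions follow.

Suppose instead that $m_k-m_l\to0$ for some $k\ne l$. Every $|\Delta|$ tends to $0$ or $\infty$, so $\nabla^2L(z(t))$ converges to an operator $B$. Applying (3) to $h=\mathbf 1_{\mathcal X_k}$ shows that $B$ has a negative eigenvalue. Moreover,

$$
\nabla^2F=(\partial z)^*B(\partial z)+o(1).
$$

The nonzero eigenvalues of the first term are those of $K^{1/2}BK^{1/2}$. By Ostrowski's theorem, the ordered eigenvalues of $K^{1/2}BK^{1/2}$ are those of $B$, multiplied by factors in $[\lambda_{\min}(K),\lambda_{\max}(K)]$. So the first term has negative eigenvalues, and they stay away from zero. The trajectory is unstable. ∎

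For the following networks, nothing has to be assumed about the trajectory.

**Corollary 2 (Unconditional Separation).** *Let $\mathcal X$ be a finite subset of a Euclidean space. Assume either $N=2$ and $\beta\le\beta_0$, or $\beta=0$.*

*(a) Let $z_x=\sum_{j=1}^Ma_j\varphi(b_j\cdot x)$, with fixed $a_j\ne0$ and trained $b_j$, as in the appendix of [1]. Suppose the views are linearly independent, $\varphi\in C^3$ has bounded first three derivatives, and $\inf\varphi'>0$. Then, at every width $M$ and for almost every initialization, the margin tends to infinity.*

*(b) Let the views be arbitrary, and let $z_x=M^{-1/2}\sum_{j=1}^Ma_j\tanh(b_j\cdot x+d_j)$, with all parameters trained from independent standard Gaussian values. For every $\varepsilon>2C_3\beta^2$ and $\eta>0$ there is $t_0$ such that, for all large $M$,*

$$
\Pr\big[L(z(t))+H<\varepsilon\text{ for all }t\ge t_0\big]\ge1-\eta .
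$$

*On this event, (5) holds for all $t\ge t_0$ if $N=2$ and $\varepsilon\le\varepsilon_0$. If $\beta=0$, a small enough $\varepsilon$ gives any prescribed margin for all $t\ge t_0$.*

*Proof.* (a) The kernel matrix is $\sum_ja_j^2D_j\mathsf G D_j$, where $\mathsf G\succ0$ is the Gram matrix of the views and $D_j=\operatorname{diag}(\varphi'(b_j\cdot x))$. It lies between fixed positive multiples of the identity. Apply Theorem 2.

(b) As $M\to\infty$, the kernel $K(0)$ converges in probability to a limit $K_\infty$, and $z(0)$ converges in law to a Gaussian vector. The limiting kernel matrix dominates the covariance matrix of this vector. That covariance is nonsingular. Indeed, choose $b$ so that the numbers $b\cdot x$ are distinct. The functions $d\mapsto\tanh(b\cdot x+d)$ then have distinct complex poles, so they are linearly independent.

On a fixed interval $[0,t_0]$, the displacement satisfies $|\theta(t)-\theta(0)|^2\le t_0(L(z(0))-\inf L)$, which is bounded in probability. On this ball the second derivative of $z$ has norm $O(M^{-1/2}(1+\max_j|a_j|))$, which tends to zero in probability. Hence $K(t)\to K_\infty$ uniformly on $[0,t_0]$, in probability. Since $\nabla L$ is Lipschitz, Grönwall's inequality shows that $z(t_0)$ converges in law to the solution of $\dot z=-K_\infty\nabla L$ at time $t_0$.

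This limit is the gradient flow of a linear model with an absolutely continuous initial law. By Theorem 2, it satisfies $L+H<\varepsilon$ at some fixed time $t_0$ with probability greater than $1-\eta$. The same then holds for large $M$. After $t_0$ the loss cannot increase, however the kernel changes.

The last claims follow from Proposition 2. On finite $\mathcal X$, small $\Omega$ forces small class diameters, and small $q$ forces large distances between classes. ∎

### 4.4 Early separation under the original alignment condition

We return to the kernel hypothesis of [1]. The next result does not assume $\beta\le\beta_0$.

**Proposition 6.** *Let $\mathcal X$ be finite, $N=2$ and $\mu=1$. Suppose $K(t)\preceq C_KI$ and $\langle v,K(t)v\rangle\ge kC_K$ with $k>1/2$, and put $\zeta=k-\sqrt{k(1-k)}>0$. Let $\alpha(0)>0$ and $\|w(0)\|\le r\alpha(0)$, where $r\ge1$. There is $C_{\mathcal X}$, depending only on $(\mathcal X,P)$, with the following property. If*

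$$
(1+r)(2\beta+C_{\mathcal X}\sigma^2/\tau)\le\zeta\quad\text{on }[0,t_1], \tag{8}
$$

*then $\Phi(t)>0$ whenever $\tau\log r/(\zeta C_K)<t\le t_1$. If $2(1+r)\beta<\zeta$, then (8) holds with $t_1\to\infty$ as $\sigma(0)\to0$.*

*Proof.* Rescale time so that $C_K=1$. Taylor expansion on finite $\mathcal X$ gives $g=2\alpha v+\xi$ with $\|\xi\|\le2\beta\|w\|+C_{\mathcal X}\sigma^3/\sqrt2$. Since $K^2\preceq K$ and $k>1/2$,

$$
\|(I-P_{\rm class})Kv\|^2\le\langle v,Kv\rangle-\langle v,Kv\rangle^2\le k(1-k).
$$

Thus $\dot\alpha\ge2k\alpha-\|\xi\|$ and $\|\dot w\|\le2\sqrt{k(1-k)}\,\alpha+\|\xi\|$.

Put $y=\|w\|/\alpha$. While $y\le r$, condition (8) gives $\|\xi\|\le\zeta\alpha\max\{1,y\}/(1+r)$, so $\alpha$ increases. For $1\le y\le r$,

$$
\dot y\le2\sqrt{k(1-k)}-2ky+(1+y)\|\xi\|/\alpha\le-\zeta y .
$$

So $y$ never exceeds $r$, and $y<1$ for $t>\zeta^{-1}\log r$. Finally, $\dot\sigma\le\|g\|\le3\sigma$ while (8) holds, which proves the last assertion. ∎

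## 5 Examples

All examples have two balanced classes and $\mu=1$.

**Example 1 (The threshold $\delta=\beta C_K$ is sharp).** Let $0<\delta<\beta<1$ and $C_K=1$. Take $\mathcal X=\{\pm1\}^2$ with the uniform measure, and put $v(x)=x_1$ and $e(x)=x_2$. An augmentation keeps $x_2$ with probability $\sqrt\beta$ and otherwise resamples it. Then $A=P_{\rm class}+\beta(I-P_{\rm class})$.

By symmetry, $\nabla L$ preserves the plane $\{\alpha v+\gamma e\}$ and the line $\alpha=0$ in it. We specify $K$ on this plane and let it be the identity on the complement. The linearized flow is $(\dot\alpha,\dot\gamma)^\top=2K(\alpha,\beta\gamma)^\top$. Start from $(\alpha,\gamma)=(\varepsilon,\varepsilon)$. Since $L=-(1+\beta)\varepsilon^2+O(\varepsilon^4)$, the initial conditions in Theorem 1(i) hold for small $\varepsilon$. Let

$$
K_1=\begin{pmatrix}\delta&0\\0&1\end{pmatrix},\qquad K_2=\begin{pmatrix}(1+\delta)/2&-b\\-b&1/2\end{pmatrix},\qquad b=\tfrac14\sqrt{1-\delta}.
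$$

Both are positive definite and lie between $\delta\,v\otimes v$ and $I$.

Under $K_1$, the linearized ratio $\alpha/\gamma$ tends to zero. Under $K_2$, the linearized solution from $(0,1)$ has $\alpha<0$ at some positive time. Using $K_1$ for long enough and then $K_2$ therefore makes $\alpha$ negative in the linearized flow. The same happens in the true flow for small $\varepsilon$.

Switch to $K=I$ when $\alpha$ first vanishes. From then on, the two classes have the same feature distribution. Condition (7) holds because $\langle z,\nabla L\rangle=-\frac12\frac d{dt}\|z\|^2$ after the switch. So, for any $\beta\in(0,\beta_0]$, Theorem 1(i) fails for every $\delta<\beta C_K$.

**Example 2 (The threshold $1/2$ is sharp).** On the same space take $\beta=0$. For $0<k<1$, let $u=\sqrt k\,v+\sqrt{1-k}\,e$, $K=u\otimes u$ and $z(0)=\varepsilon u$. Then $\|K\|=1$ and $\langle v,Kv\rangle=k$. The feature stays a multiple of $u$, so $\|w\|=\sqrt{(1-k)/k}\,|\alpha|$ for all time. Weak separation never occurs if $k\le1/2$. For every $k<1$, the conclusion of Theorem 1 fails.

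**Example 3 (A bound on $\beta$ is necessary).** Let $\mathcal X_1$ be one view of mass $1/2$, and let $\mathcal X_2$ consist of two views of mass $1/4$. Modulo constants, $z=(s,a,-a)$, and

$$
L=\text{const}+\tfrac34\big(G(a-s)+G(a+s)\big)+\tfrac12\lambda a^2+\mathcal R(s,a).
$$

At $s=0$, the remainder and its first two derivatives are $O(a^2e^{-a^2})$ as $a\to\infty$. The loss is even in $s$. For large $a$, the point $(0,a)$ is therefore stationary for one value $\lambda=(\frac32+o(1))G(a)$. Its Hessian is diagonal, and both entries equal $(\frac32+o(1))a^2G(a)>0$.

So for every $\beta<1$ close enough to $1$, there is a local minimum, strict modulo constants, with one class strictly between the two views of the other. For $K=I$ it attracts an open set of initial features, and Theorem 2(a) fails.

## 6 Conclusion and Future Work

Monotonicity of the repulsive force lets us follow scalar contrastive training through its nonlinear phase. For $\beta\le\beta_0$, separation is permanent once the coercivity reaches $\beta C_K$, and well-conditioned networks on finite data need no threshold for almost every initialization.

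Several questions remain. Our value of $\beta_0$ is very small, and Example 3 shows only that the best value in Theorem 2 is below one. For three or more classes we treat only $\beta=0$. Proposition 1 is one-dimensional, so vector-valued features need a different argument. Finally, we do not prove that training increases the alignment of the kernel, as the experiments in [1] suggest. Corollary 2 obtains separation without assuming such growth.

## A Appendix

We use three elementary facts. First, $G$ decreases with $\Delta^2$, so for each $x$ the reweighting by $G$ lowers the mean of $\Delta^2$. Hence

$$
\mathbb E_\pi\Delta^2\le\mathbb E_Q\Delta^2=2\sigma^2. \tag{9}
$$

Second, on any interval $I$ of length one, $\rho\ge e^{-1/2}P(z\in I)$. Thus $\mathbb E[\mathbf 1_{z\in I}/\rho(z)]\le\sqrt e$. Summing over unit intervals gives $\mathbb E_x[(1+|z_x-s|^4)G(z_x-s)/\rho(z_x)]\le C$ for every $s$. Consequently

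$$
0\le S\le C,\qquad \mathbb E_\pi\Delta^4\le C,\qquad\text{both marginals of $\pi$ are at most }CP. \tag{10}
$$

Third, let $N=2$. We write "cross" for the event that $x$ and $y$ lie in different classes. From $\rho\le1$ and Jensen's inequality,

$$
q\ge\mathbb E_Q[G(\Delta);\text{cross}]\ge2p_1p_2\,e^{-(D^2+s_1^2+s_2^2)/2}\ge2p_1p_2\,e^{-\sigma^2/(2p_1p_2)}. \tag{11}
$$

### A.1 Proof of Proposition 2

Put $J=U+\sigma^2$. By (2) and Proposition 1,

$$
\langle z,\nabla J\rangle=\mathbb E_Q\big[\Delta\,(T(z_x)-T(z_y))\big]\ge c_0\,\mathbb E_Q\psi(\Delta^2).
$$

Apply this to $sz$ for $0<s\le1$. Since $\psi(s^2r)\ge s^4\psi(r)$, we get $\frac d{ds}J(sz)\ge c_0s^3\mathbb E_Q\psi(\Delta^2)$. In the other direction, $\log\rho\le\rho-1$ gives

$$
J\le\mathbb E_Q\min\{\Delta^4/8,\Delta^2/2\}\le\mathbb E_Q\psi(\Delta^2).
$$

Integrate the first bound in $s$ and apply Jensen's inequality in $y$. For the second, use $\psi(4r)\le16\psi(r)$. This yields

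$$
\tfrac{c_0}4\,\mathbb E\,\psi\big((z-\mathbb Ez)^2\big)\le J\le32\,\mathbb E\,\psi\big((z-\mathbb Ez)^2\big). \tag{12}
$$

Let $\rho_k$ and $J_k$ be $\rho$ and $J$ computed with $P$ conditioned on $\mathcal X_k$. Let $k(x)$ be the class of $x$, and set

$$
E(w)=\langle w,\Lambda w\rangle-\|w\|^2,\qquad \Gamma=\mathbb E_x\log\frac{\rho(z_x)}{p_{k(x)}\rho_{k(x)}(z_x)}.
$$

Since $\sum_kp_ks_k^2=\|w\|^2$, we have the identity

$$
L+H=\sum_kp_kJ_k+E(w)+\Gamma. \tag{13}
$$

Here $\Gamma\ge q$, by $-\log r\ge1-r$, and $\sum_kp_kJ_k\ge c_0\Omega/4$, by (12). For $\beta\le c_0/16$, treating $\|w\|\le1$ and $\|w\|>1$ separately gives

$$
E(w)\ge-\beta\|w\|^2\ge-\tfrac{c_0}8\psi(\|w\|^2)-C\beta^2\ge-\tfrac{c_0}8\Omega-C\beta^2 .
$$

This proves the first inequality in (4). For the second, apply Proposition 1 to two independent views in the same class:

$$
\langle w,\nabla L\rangle=2\sum_kp_k\operatorname{Cov}\big(z,T(z)\mid\mathcal X_k\big)+2E(w)\ge c_0\Omega+2E(w). \tag{14}
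$$

Under the hypotheses of (5), inequality (4) gives $\Omega+q\le C\varepsilon$. For small $\varepsilon_0$, this implies $\|w\|^2\le C\sqrt\varepsilon$. By (11), it also implies $\alpha^2\ge c\log(1/\varepsilon)$, $\Phi\ge1$ and $|D|\ge2$. A misclassified view has $|w_x|\ge|D|/2\ge1$, so $\operatorname{err}(z)\le2\Omega$. ∎

### A.2 Proof of Proposition 3

Let $f=\Delta\,(v_x-v_y)$, so that $f^2\le\Delta^2/(p_1p_2)$. Then $g_v=\mathbb E_\pi f$ and $2\alpha=\mathbb E_Qf$. Also $J=\mathrm{KL}(Q\|\pi)$, which dominates $\int(\sqrt{dQ}-\sqrt{d\pi})^2$. By Cauchy–Schwarz and (9),

$$
|g_v-2\alpha|\le\big(2\mathbb E_Qf^2+2\mathbb E_\pi f^2\big)^{1/2}\sqrt J\le C_1\sigma\sqrt J,\qquad C_1=\sqrt{8/(p_1p_2)}. \tag{15}
$$

Choose $\sigma_0\le1/C_1$ so small that (11) gives $q>2\sigma^2$ for all $\sigma\le\sigma_0$. In this range, (12) gives $J\ge c_0\sigma^4/8$. We use the identity

$$
L=J-\alpha^2+E(w). \tag{16}
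$$

By (15), $2|\alpha|\le|g_v|+\sqrt J$, so $2\alpha^2\le g_v^2+J$. Hence

$$
g_v^2\ge-2L+J-2\beta\|w\|^2 .
$$

Since $c_0\sigma^4/8-2\beta\sigma^2\ge-8\beta^2/c_0$, this proves (a). It also gives $g_v^2\ge-L+\Psi$, which proves the first part of (b).

For the second part, $\Psi\ge0$ and (16) give $\alpha^2-J\ge\beta\|w\|^2$. If $C_1\sigma|\alpha|\le\sqrt J$, then (15) yields

$$
g_v^2\ge4\alpha^2-4C_1\sigma|\alpha|\sqrt J\ge4(\alpha^2-J)\ge4\beta\|w\|^2.
$$

Otherwise $C_1\sigma|\alpha|>\sqrt J\ge c\sigma^2$, so $|\alpha|\ge c\|w\|$. Then $|g_v|\ge2|\alpha|-\sqrt J\ge|\alpha|\ge c\|w\|$, which suffices for small $\beta_0$. ∎

For $\mu=1$ we have $E(w)\le0$, and always $J\le\mathbb E_Q\Delta^4/8\le\|z-\mathbb Ez\|_\infty^2\sigma^2$. With (16), this proves the sufficient condition stated after Theorem 1.

### A.3 Proof of Proposition 4

(a) By (4), (12) and (14), the quantities $\Omega$, $\sum_kp_kJ_k$ and $E(w)$ are at most $CY$. By (13), it remains to bound $\Gamma$. Choose $\varepsilon_1$ so that $\|w\|^2\le\sigma_0^2/2$. Then $|D|\ge\sigma_0$ and $s_k\le C$.

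Call $x$ *far* if $|w_x|>\sigma_0/4$. Then $\mathbb E[(1+w^2);\text{far}]\le C\Omega$. For $x\in\mathcal X_k$, Jensen's inequality gives $\rho_k(z_x)\ge e^{-(w_x^2+s_k^2)/2}$. At a far view, the integrand of $\Gamma$ is therefore at most $C(1+w_x^2)$. At any other view, with $l$ the opposite class, it equals

$$
\log\Big(1+\frac{p_l\rho_l(z_x)}{p_k\rho_k(z_x)}\Big)\le C\,\frac{p_l\rho_l(z_x)}{\rho(z_x)}.
$$

Thus $\Gamma\le C(\Omega+q)$. Finally, (2) and the marginal bound in (10) give

$$
\sqrt{p_1p_2}\,|g_v|\ge\mathbb E_\pi\big[|D|-|w_x|-|w_y|;\text{cross}\big]\ge\tfrac12\sigma_0q-C\Omega .
$$

So $q\le CY$, and (a) follows.

(b) If $L\le0$, then $\|w\|\le C$ by (4). On cross pairs, $|D|\le|\Delta|+|w_x|+|w_y|$, so (10) gives $D^2q\le C$. By Hölder's inequality and (10),

$$
|g_v|\le Cq^{3/4}\le C(1+|\alpha|)^{-3/2},\qquad\text{hence}\qquad(1+|\alpha|)|g_v|\le C|g_v|^{1/3}.
$$

By (4), $\langle w,\nabla L\rangle_+\le\langle w,\nabla L\rangle+C\beta^2$. The identity $\langle w,\nabla L\rangle=\langle z,\nabla L\rangle+\alpha g_v$ completes the proof. ∎

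### A.4 Proof of Proposition 5

If $\sigma\le\sigma_0$, the bound on $L$ is Proposition 3(a). By (3), (9) and the choice of $\sigma_0$,

$$
\nabla^2L[v,v]\le(2\sigma^2-q)/(p_1p_2)<0.
$$

It remains to exclude $\sigma>\sigma_0$. In that case, Proposition 4(a) gives $L+H\le C_3\beta_0^2$. By (5), we can make $\|w\|$ as small and $|D|$ as large as we wish by decreasing $\beta_0$. Assume $D>0$.

Within distance one of $m_k$, we have $V\ge\log p_k-(1+s_k^2)/2$. At the midpoint of $[m_2,m_1]$, Chebyshev's inequality and (10) give

$$
V\le C+\log\big(e^{-D^2/32}+16\|w\|^2/D^2\big).
$$

So a minimizer $s$ of $V$ on $[m_2,m_1]$ lies in $(m_2+1,m_1-1)$, and $T(s)=s$. For $0<\ell\le1$, monotonicity of $T$ gives

$$
0\le V(s+\ell)-V(s)=2\int_0^\ell\big(T(s+u)-s-u\big)\,du\le2\ell\,\big(T(s+\ell)-s\big)-\ell^2 .
$$

Using Proposition 1 for $\ell>1$, we conclude that $T(s+\ell)-s\ge c_0\ell$ for all $\ell>0$.

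Let $h=(z-s)_+\mathbf 1_{\mathcal X_2}$. Stationarity means $\Lambda z=z-T(z)$, so $\langle h,\Lambda z\rangle\le(1-c_0)\|h\|^2$. On positive pairs, $(h_x-h_{x'})(z_x-z_{x'})\ge(h_x-h_{x'})^2$. Hence

$$
\langle h,\Lambda z\rangle\ge\langle h,\Lambda h\rangle\ge(1-\beta)\|h-P_{\rm class}h\|^2\ge(1-\beta)(1-s_2^2)\|h\|^2 .
$$

The last step uses Cauchy–Schwarz and $P(h>0\mid\mathcal X_2)\le s_2^2$. For small $\beta_0$ we have $\beta+s_2^2<c_0$, which forces $h=0$.

So $z\le s$ almost everywhere on $\mathcal X_2$. Symmetrically, $z\ge s$ almost everywhere on $\mathcal X_1$. Then $\Delta(v_x-v_y)\ge0$, with strict inequality on a set of positive measure. By (2), $g_v>0$, a contradiction. ∎

### A.5 Unstable trajectories

Let $F$ be a $C^3$ function on a Euclidean space. Call a solution of $\dot\theta=-\nabla F(\theta)$ on $[0,\infty)$ *unstable* if it has the following three properties.

- $\nabla F(\theta(t))\to0$.
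- $\nabla^3F$ is bounded within distance one of the trajectory.
- There is $b>0$ such that, for every $a>0$ and all large $t$, the matrix $\nabla^2F(\theta(t))$ has an eigenvalue at most $-b$ and none in $(-b,-a)$.

A trajectory converging to a strict saddle is unstable. For such trajectories the next statement is classical (compare [14]). We include a proof because Theorem 2(b) involves unbounded trajectories.

**Proposition 7.** *The initial points of unstable trajectories form a null set.*

*Proof.* Fix a rational $a>0$ and an integer $B\ge1$. Put $r=\min\{1,a/B\}$ and $\eta=\min\{a^2/B,ar\}$. Let $Z$ be the set of points whose trajectories satisfy the following at every $t\ge0$: $|\nabla F|\le\eta$; $\|\nabla^3F\|\le B$ within distance one; and $\nabla^2F$ has an eigenvalue at most $-5a$ and none in $(-5a,-a)$.

Every unstable trajectory lies in one of these countably many sets at some integer time. Flow maps are diffeomorphisms onto their images, so it suffices to show that $Z$ is null.

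Take two trajectories $\theta$ and $\theta+\xi$ starting in $Z$, with $0<|\xi(0)|<r$. Then

$$
\dot\xi=-\bar H\xi,\qquad \bar H=\int_0^1\nabla^2F(\theta+s\xi)\,ds .
$$

While $|\xi|\le r$, we have $\|\bar H-\nabla^2F(\theta)\|\le a$ and $\|\frac d{dt}\bar H\|\le B\eta\le a^2$. In particular, $\bar H$ has no eigenvalue in $(-4a,-2a)$. The quotient $\varrho=\xi^\top\bar H\xi/|\xi|^2$ satisfies

$$
\dot\varrho\le a^2-2|(\bar H-\varrho I)\xi|^2/|\xi|^2 ,
$$

and the right side is negative when $\varrho=-3a$.

If $\varrho(0)<-3a$, then $\varrho$ stays below $-3a$, and $|\xi|$ grows exponentially until it equals $r$. At that time

$$
3ar\le|\bar H\xi|=|\nabla F(\theta+\xi)-\nabla F(\theta)|\le2\eta\le2ar,
$$

which is impossible. Thus, for each $\theta\in Z$, the set $Z$ misses the nonempty open truncated cone

$$
\{\theta+\xi:\ |\xi|<r,\ \xi^\top\nabla^2F(\theta)\xi<-4a|\xi|^2\}.
$$

No point of $Z$ is a density point of $Z$. By the Lebesgue density theorem, $Z$ is null. ∎
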